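# Causal Embedding of Non-Invertible Dynamical Systems

Claude

*Autonomous unpublished manuscript*

This paper has three aims: (i) to remove invertibility from the conjugacy statement in the Causal Embedding Theorem of Manjunath and de Clercq [1, Theorem 4], for a fixed contracting network and almost every observation; (ii) to bound the number of neurons this requires by the dimension and entropy of the data; (iii) to show that the bound cannot be lowered in general, and that "almost every" cannot be replaced by "every".

## 1 Detailed Motivation

A driven system $x_{n+1}=g(u_n,x_n)$ that forgets its initial state turns the whole past of its input into a pair of successive states $H_2=(x_{-1},x_0)$. Suppose that the inputs are orbits of a map $T$, and that two successive states determine the input between them. The Causal Embedding Theorem says that $H_2$ is then a semi-conjugacy from the inverse-limit system of $T$ onto the dynamics of the pairs. It gives a conjugacy only when $T$ is a homeomorphism, in which case the inverse limit is just a copy of the original system. The logistic and Pomeau–Manneville maps used in the experiments of [1] are left with a semi-conjugacy.

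Later embedding results for reservoirs also start from invertible dynamics. They include those for random linear reservoirs [2], generic reservoir maps [3], the causal forecasting scheme of [4], and continuous-time reservoirs [5]. Takens [6] and Kato [7] treat delay reconstruction for non-invertible maps. A finite delay vector, however, is a function of one point of the orbit, so it cannot embed the inverse limit of a non-injective surjection.

Inverse limits can be realized as attractors of maps built for that purpose. Barge and Martin [8] do this for interval maps, and Viana and Yang [9] for local diffeomorphisms. Here the network is prescribed, its contraction may be weak, and its input may be a single number. For overlapping iterated function systems, transversality gives injectivity almost everywhere with respect to an invariant measure (e.g., [10]). A conjugacy requires that *every* pair of histories be separated.

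We prove such a conjugacy for a class of analytic driven systems that includes contracting networks of the form used in [1]. If the system has $N$ neurons and forgets at rate $\lambda$, a sufficient condition for a $C^\infty$ map of a closed $d$-manifold with countably many periodic points is

$$N>2d+\frac{2h_{\rm top}(T)}{\log(1/\lambda)}. \tag{1}$$

Critical points are allowed, and almost every scalar observation works. When the full state is observed, the assumption on periodic points is unnecessary. For generic continuous observations, (1) also suffices with no smoothness at all, provided the fibres of $T$ are totally disconnected. The price, compared with [1], is stronger hypotheses on $g$ and an arbitrarily small perturbation of the observation.

## 2 Preliminaries

As in [1], a dynamical system $(U,T)$ is a surjection $T$, not necessarily continuous, of a compact metric space $(U,d_U)$. A *history* is a sequence $u=(\dots,u_{-2},u_{-1})$ with $Tu_{-j-1}=u_{-j}$. The histories form the inverse-limit space $\widehat U_T$. The bijection $\widehat T$ appends the entry $Tu_{-1}$, and its inverse $r$ deletes the last entry. A history is *periodic* if it is periodic under $\widehat T$. The set of *merging pairs* is

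$$M_T=\{(u,v)\in\widehat U_T\times\widehat U_T:\ u_{-1}\ne v_{-1},\ Tu_{-1}=Tv_{-1}\}.$$

Since $T$ is injective on its periodic points, at least one member of a merging pair is non-periodic.

Fix $\lambda\in(0,1)$ and put $\Lambda=\log(1/\lambda)$. On left-infinite sequences in $U$ we use the metric

$$d_\lambda(u,v)=\sum_{j\ge1}\lambda^j d_U(u_{-j},v_{-j}),$$

which induces the product topology. On pairs we add the two distances. Hausdorff measure $\mathcal H^N$ and Hausdorff dimension $\dim_H$ refer to these metrics. Recall that $\dim_HE<N$ implies $\mathcal H^N(E)=0$.

**Lemma 1.** *Let $u$ be a non-periodic history.*

*(a) All but finitely many entries of $u$ occur only once in $u$.*

*(b) If $v\ne u$ is a history and $u_{-j}$ occurs in $v$ for infinitely many $j$, then $u=r^pv$ or $v=r^pu$ for some $p\ge1$.*

**Proof.** If all entries of $u$ were periodic points, they would lie on one cycle and $u$ would be periodic. So some entry is non-periodic, and hence so are all earlier entries. A non-periodic point occurs at most once in an orbit, which proves (a).

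For (b), extend $u$ and $v$ forward to bi-infinite orbits. Suppose that $u_{-j}=v_{-l}$ is non-periodic and that $u_{-j'}=v_{-l'}$ with $j'>j$. Applying $T^{j'-j}$ gives $v_{-l}=v_{-l'+j'-j}$, so $l'-j'=l-j=:p$. Thus $u_{-j'}=v_{-j'-p}$ for arbitrarily large $j'$, and therefore $u_k=v_{k-p}$ for all $k$. Finally, $p\ne0$ because $u\ne v$. ■

We next specify "almost every observation", in the spirit of prevalence [11]. Let $Z\subset\mathbb R^K$ be compact and convex, and let $\theta:U\to\operatorname{int}Z$ be Lipschitz. Choose Lipschitz functions $\beta_1,\beta_2,\ldots:U\to[0,1]$ such that, for every $w\in U$ and every neighborhood of $w$, some $\beta_i$ equals $1$ at $w$ and vanishes outside that neighborhood. Bump functions on a countable base of balls will do. Put

$$\theta_t=\theta+\sum_i\beta_i\,t_i, \tag{2}$$

where the $t_i$ are independent and uniformly distributed in $[-\varepsilon_i,\varepsilon_i]^K$.

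We take the $\varepsilon_i>0$ with $\sum_i\varepsilon_i(1+\operatorname{Lip}\beta_i)$ so small that every $\theta_t$ maps into $\operatorname{int}Z$, and is injective if $\theta$ is bi-Lipschitz. The results hold for every such choice. On a manifold or a subset of Euclidean space, smooth bumps and rapidly decreasing $\varepsilon_i$ make $\theta_t-\theta$ as small as we like in $C^\infty$. We apply $\theta_t$ to sequences entry by entry.

## 3 Regular Driven Systems: Some Basics

Let $X\subset\mathbb R^N$ be compact and convex with nonempty interior. Let $g:Z\times X\to X$ extend real-analytically to a neighborhood of $Z\times X$. For a word $z=(z_{-n},\dots,z_{-1})$ write

$$\phi_z=g(z_{-1},\cdot)\circ\dots\circ g(z_{-n},\cdot).$$

**Definition 1.** We call $g$ *regular with rate $\lambda$* if the following hold.

* **(R1)** Each $g(\cdot,x)$ is injective (this is SI-invertibility in [1]). Each $g(z,\cdot)$ is injective and has an invertible derivative.
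* **(R2)** There is $C$ such that $\|D\phi_z(x)\|\le C\lambda^n$ for all $n$, all $z\in Z^n$ and all $x\in X$.
* **(R3)** There is $n_0$ such that, for each $x\in X$, the derivative of $z\mapsto\phi_z(x)$ has rank $N$ at some $z\in Z^{n_0}$.

For example, consider the network of [1],

$$g(z,x)=(1-a)x+a\tanh(Az+\alpha Bx),\qquad X=[-1,1]^N,\quad 0\in Z. \tag{3}$$

Here $\alpha>0$, and $A$ is the $N\times K$ part of the input matrix that remains after zero-padding. Assume that $\|\alpha B\|<1$ in operator norm, and that $0<a\le\frac12$ or $a=1$. Assume also that $A$ has rank $K$, that $B$ is invertible, and that $[A,BA,\dots,B^{N-1}A]$ has rank $N$. For $K\le N$, these three rank conditions hold for Lebesgue almost every $(A,B)$.

Then $g$ is regular with rate $\lambda=1-a+a\|\alpha B\|$. Condition (R2) and SI-invertibility are immediate. The rest of (R1) follows from $a\|\alpha B\|<1-a$ when $a\le\frac12$, and from invertibility of $B$ when $a=1$. For (R3), put $J=(1-a)I+a\alpha B$. At $x=0$ and the zero word of length $N$, the derivative is $a[J^{N-1}A,\dots,A]$, which has rank $N$. The rank persists for $x$ near $0$, and a fixed number of zero inputs brings all of $X$ near $0$.

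For any regular $g$, (R2) gives the unique solution property. The universal semi-conjugacy of [1] is

$$h(z)=\lim_{n\to\infty}\phi_{(z_{-n},\dots,z_{-1})}(x),$$

and the limit does not depend on $x$. For an observation $\theta$ we put

$$H_2^\theta(u)=\big(h(\theta ru),\,h(\theta u)\big),\qquad Y_T=H_2^\theta(\widehat U_T).$$

Whenever it is well defined, $G_T:Y_T\to Y_T$ denotes the map $(x_{n-1},x_n)\mapsto(x_n,x_{n+1})$.

**Definition 2.** An $\mathbb R^N$-valued function of one or two left-infinite sequences in $Z$ is *tame* if it is continuous, and its derivative with respect to each entry at time $-j$ exists, is continuous, and has norm at most $c\lambda^j$ for a fixed $c$.

The derivative $\partial_jh$ of $h$ with respect to $z_{-j}$ is

$$D\phi_{(z_{-j+1},\dots,z_{-1})}\big(h(r^{j-1}z)\big)\;D_zg\big(z_{-j},h(r^jz)\big).$$

So $h$ is tame by (R2). By the chain rule, so is every analytic function of finitely many entries $z_{-j}$ and finitely many states $h(r^jz)$.

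## 4 Separation of Histories and the Causal Embedding Theorem

Throughout this section $g$ is regular with rate $\lambda$. A *configuration* $e$ is a left-infinite sequence in $U$, or a pair of them. We write $e_\pi$ for its entry at the place $\pi$. A place is *free* if its entry occurs at no other place of $e$.

Let $f$ be tame. Changing one entry at a time shows that $e\mapsto f(\theta_te)$ is Lipschitz, uniformly in $t$. Moreover,

$$\frac{\partial}{\partial t_i}f(\theta_te)=\sum_\pi\beta_i(e_\pi)\,\partial_\pi f(\theta_te), \tag{4}$$

and this is continuous in $(t,e)$. To obtain (4), let only the last $n$ entries of each sequence vary with $t_i$. The resulting functions and their derivatives converge uniformly as $n\to\infty$.

The following lemma is a version of the parameter-counting argument of [11]. Bump parameters are used for solenoidal skew products in [12].

**Lemma 2.** *Let $f$ be tame, and let $E$ be a set of configurations with $\mathcal H^N(E)=0$. For almost every $t$, there is no $e\in E$ such that $f(\theta_te)=0$ and the ranges of $\partial_\pi f(\theta_te)$, over the free places $\pi$ of $e$, span $\mathbb R^N$.*

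**Proof.** Enlarging $E$, we may assume that it is Borel. Suppose that $t$ and $e$ have the two properties, and let $\pi$ be free. Take bumps with $\beta_i(e_\pi)=1$ whose supports shrink to $e_\pi$. By dominated convergence, the right side of (4) tends to $\partial_\pi f(\theta_te)$. The columns of the matrices (4) therefore span $\mathbb R^N$. Hence there are $N$ scalar coordinates $s$ of $t$ for which $\partial_sf(\theta_te)$ is invertible.

There are countably many choices of $N$ coordinates. Fix one, and let $\mathcal B$ be the set of $t$ for which some $e\in E$ has $f(\theta_te)=0$ and $\partial_sf(\theta_te)$ invertible. As the projection of a Borel set, $\mathcal B$ is universally measurable. By Fubini's theorem, it suffices to show that $\mathcal B$ is null when the remaining coordinates are frozen.

Write $F(s,e)=f(\theta_te)$. Since $\partial_sF$ is continuous, each zero of $F$ with invertible $\partial_sF$ has a product neighborhood on which $|F(s,e)-F(s',e)|\ge c|s-s'|$ for some $c>0$. Any two zeros $(s,e)$ and $(s',e')$ in this neighborhood satisfy

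$$c|s-s'|\le|F(s',e)|=|F(s',e)-F(s',e')|\le c'\,d_\lambda(e,e').$$

Their $s$-coordinates thus form a Lipschitz image of a subset of $E$, which is Lebesgue null in $\mathbb R^N$. Countably many such neighborhoods cover the zeros in question. ■

A single input moves the state in at most $K$ directions, whereas Lemma 2 needs $N$. We now show that remote inputs supply all $N$ directions, simultaneously along all the relevant histories. This resembles the genericity of nonsingular controls [13]. The device of passing to a derivative with a simple zero is used in observer theory [14], where it is attributed to Coron.

**Lemma 3.** *Let $E\subset\widehat U_T$ with $\mathcal H^N(E)=0$. For almost every $t$, for every non-periodic $u\in E$ and every $m\ge0$, the ranges of $\partial_jh(\theta_tu)$, $j>m$, span $\mathbb R^N$.*

**Proof.** For $z\in Z^{n_0}$ and $x\in X$ let

$$\Delta(z,x)=\det\big(\partial_z\phi_z(x)\,\partial_z\phi_z(x)^{\mathsf T}\big).$$

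By (R3), each $\Delta(\cdot,x)$ is a nonzero analytic function on a connected neighborhood of $Z^{n_0}$. It therefore vanishes to finite order at each of its zeros. So at each zero there is a multi-index $\nu$ with

$$\partial_z^\nu\Delta(z,x)=0,\qquad \nabla_z\partial_z^\nu\Delta(z,x)\ne0. \tag{5}$$

Given $m$ and a left-infinite sequence $z$, define $N$ consecutive blocks and their entering states by

$$z^{(b)}=(z_{-m-bn_0},\dots,z_{-m-(b-1)n_0-1}),\qquad x^{(b)}=h(r^{m+bn_0}z),\qquad 1\le b\le N.$$

For multi-indices $\nu_1,\dots,\nu_N$, the function

$$f(z)=\big(\partial_z^{\nu_b}\Delta(z^{(b)},x^{(b)})\big)_{b=1}^N$$

is tame. Take $t$ for which Lemma 2 holds for all of these countably many functions.

Suppose that the conclusion fails for $u$ and $m$, and put $z=\theta_tu$. By Lemma 1(a) we may increase $m$ so that all places $-j$ with $j>m$ are free. If $\Delta(z^{(b)},x^{(b)})\ne0$ for some $b$, then the derivatives of $h$ with respect to block $b$ span $\mathbb R^N$, because all later state derivatives are invertible by (R1). Hence $\Delta$ vanishes at all $N$ blocks.

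Choose $\nu_b$ at block $b$ as in (5), so that $f(z)=0$. The $b$-th component of $f$ does not depend on blocks $1,\dots,b-1$. It has a nonzero derivative with respect to some scalar coordinate of block $b$, since $x^{(b)}$ does not depend on that block. These $N$ coordinates give a triangular Jacobian matrix with nonzero diagonal, and they all belong to free places. This contradicts the choice of $t$. ■

**Lemma 4.** *Let $E\subset\widehat U_T\times\widehat U_T$ with $\mathcal H^N(E)=0$. For almost every $t$, we have $h(\theta_tu)\ne h(\theta_tv)$ whenever $(u,v)\in E$ and $u,v$ are distinct and not both periodic.*

**Proof.** We may assume that $E$ is symmetric. Its projection $E'$ to $\widehat U_T$ also has $\mathcal H^N(E')=0$. Take $t$ for which Lemma 3 holds for $E'$, and for which Lemma 2 holds for

* the set $E$ and the function $f_0(z,z')=h(z)-h(z')$;
* the set $E'$ and each function $f_p(z)=h(z)-h(r^pz)$, $p\ge1$.

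Suppose that $h(\theta_tu)=h(\theta_tv)=x$, where $(u,v)\in E$, $u\ne v$, and $u$ is non-periodic.

If $u_{-j}$ occurs in $v$ for only finitely many $j$, then all sufficiently remote places of $u$ are free in $(u,v)$. By Lemma 3, the derivatives of $f_0$ at those places span $\mathbb R^N$. This contradicts the choice of $t$.

Otherwise Lemma 1(b) applies. Both histories are then non-periodic, and after exchanging them if necessary, $u=r^pv$ with $p\ge1$. Let $\phi$ be the composition along the last $p$ entries of $\theta_tv$. Then $\phi(x)=x$, so (R2) gives $\|D\phi(x)^k\|\le C\lambda^{pk}$ for all $k$. Thus $D\phi(x)-I$ is invertible. Now $f_p(\theta_tv)=0$, and for $j>p$,

$$\partial_jf_p(\theta_tv)=(D\phi(x)-I)\,\partial_{j-p}h(\theta_tu).$$

By Lemmas 1(a) and 3, these derivatives at the free places of $v$ span $\mathbb R^N$. This again contradicts the choice of $t$. ■

**Theorem 1. (Causal Embedding Theorem for Non-Invertible Maps.)** *Let $g$ be regular with rate $\lambda$ and state dimension $N$. Let $(U,T)$ be any dynamical system, and let $\theta:U\to\operatorname{int}Z$ be Lipschitz. Assume one of the following:*

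*(i) $\theta$ is bi-Lipschitz and $\mathcal H^N(M_T)=0$;*

*(ii) $T$ has countably many periodic points and $\mathcal H^N(\widehat U_T\times\widehat U_T)=0$.*

*Then, for almost every $t$, the map $H_2=H_2^{\theta_t}:\widehat U_T\to Y_T$ is a continuous bijection, $G_T$ is well defined, and $H_2\circ\widehat T=G_T\circ H_2$. If $T$ is continuous, then $H_2$ is a homeomorphism, so $(Y_T,G_T)$ is topologically conjugate to $(\widehat U_T,\widehat T)$.*

**Proof.** In case (i), take $t$ as in Lemma 4 for $E=M_T$. Suppose that $H_2(u)=H_2(v)$ with $u\ne v$. SI-invertibility and injectivity of $\theta_t$ give $u_{-1}=v_{-1}$. Let $k\ge1$ be maximal such that the last $k$ entries of $u$ and $v$ agree. Then $(r^ku,r^kv)\in M_T$. Cancelling $k$ injective maps $g(z,\cdot)$ gives $h(\theta_tr^ku)=h(\theta_tr^kv)$. A merging pair is never a pair of periodic histories, so this contradicts Lemma 4.

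In case (ii), two given distinct points of $U$ almost surely have different values of $\theta_t$: use a bump that is $1$ at one point and $0$ at the other. So we may take $t$ such that $\theta_t$ is injective on the periodic points and Lemma 4 holds for $E=\widehat U_T\times\widehat U_T$. If $H_2(u)=H_2(v)$ with $u\ne v$, then both histories are periodic. SI-invertibility gives $\theta_t(u_{-1})=\theta_t(v_{-1})$, and hence $u_{-1}=v_{-1}$. A periodic history is determined by its last entry, so this is a contradiction.

In both cases $H_2$ is injective and continuous, and $H_2\circ\widehat T\circ H_2^{-1}$ sends $(x_{n-1},x_n)$ to $(x_n,x_{n+1})$. If $T$ is continuous, then $\widehat U_T$ is compact, so $H_2^{-1}$ is continuous. ■

Case (i), with $U\subset\mathbb R^K$ and $\theta$ the inclusion, is the setting of [1]. There $\theta_t$ is merely a change of coordinates close to the identity. Case (ii) allows $K=1$, whatever the dimension of $U$. In neither case are the weights of the network changed.

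**Corollary 1.** *Let $T$ be continuous and let $t$ be as in Theorem 1. Then $f\mapsto f\circ H_2$ is an isomorphism $C(Y_T)\to C(\widehat U_T)$ intertwining the Koopman operators of $G_T$ and $\widehat T$. Polynomials in the $2N$ components of $H_2$ are dense in $C(\widehat U_T)$. Every past or future point of the orbit is a continuous function of $(x_{-1},x_0)$.*

**Proof.** The first and last statements follow from the conjugacy. The second follows from the Stone–Weierstrass theorem. ■

## 5 Entropy and the Number of Neurons

We now bound the dimensions in Theorem 1. For smooth maps we use Yomdin's reparametrization theorem ([15]; see [16, Section 2]) in the following form. *If $T$ is a $C^\infty$ self-map of a closed Riemannian $d$-manifold $U$ and $\eta>0$, then for all large $n$, $U$ is covered by the images of at most $e^{n(h_{\rm top}(T)+\eta)}$ maps $\sigma:[0,1]^d\to U$ such that $\sigma,T\sigma,\dots,T^n\sigma$ are $1$-Lipschitz.*

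An interval map is *piecewise monotone* if there is a finite partition into intervals on each of which it is continuous and strictly monotone. Let $\ell_n$ be the number of itineraries of length $n$, and put $h_*=\lim\frac1n\log\ell_n$. For continuous $T$ this equals $h_{\rm top}(T)$ [17].

**Theorem 2.** *(a) If $U$ has upper box dimension $d$ and $T$ is $L$-Lipschitz with $L\ge1$, then*

$$\dim_H(\widehat U_T\times\widehat U_T)\le2d+\frac{2d\log L}{\Lambda}.$$

*(b) If $T$ is a $C^\infty$ map of a closed $d$-manifold, then*

$$\dim_H(\widehat U_T\times\widehat U_T)\le2d+\frac{2h_{\rm top}(T)}{\Lambda}.$$

*(c) If $T$ is a piecewise monotone map of $[0,1]$, then*

$$\dim_HM_T\le1+\frac{2h_*}{\Lambda}.$$

**Proof.** Suppose that, for each $\eta>0$ and infinitely many $n$, a set is covered by $e^{n(c+\eta)}$ pieces of diameter $O(\lambda^n)$. Then its dimension is at most $c/\Lambda$, and that of its square is at most $2c/\Lambda$. Entries before time $-n$ contribute only $O(\lambda^n)$ to $d_\lambda$.

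(a) For large $n$, cover $U$ by at most $(L/\lambda)^{n(d+\eta)}$ sets of diameter at most $(\lambda/L)^n$. Histories whose entries $u_{-n}$ lie in the same set are within $O(\lambda^n)$ of each other.

(b) Divide the domain of each $\sigma$ into $O(\lambda^{-nd})$ cubes of diameter at most $\lambda^n$. Histories whose entries $u_{-n}$ lie in the image of one cube are within $O(\lambda^n)$ of each other.

(c) Consider the merging pairs for which $u_{-n}$ and $v_{-n}$ have two prescribed itineraries of length $n$. Each entry $u_{-j}$ or $v_{-j}$ with $j\le n$ is a monotone function of the common point $Tu_{-1}=Tv_{-1}$. Choose signs that make all these functions increasing, and put

$$\tau=\sum_{j\le n}\lambda^j(\pm u_{-j}\pm v_{-j}).$$

The distance between two such pairs is $|\tau-\tau'|+O(\lambda^n)$, and $|\tau|\le2/(1-\lambda)$. Hence $M_T$ is covered by $O(\ell_n^2\lambda^{-n})$ sets of diameter $O(\lambda^n)$. ■

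The bounds (a) and (b) also apply to the subset $M_T$. In particular, every Lipschitz surjection of a compact subset of $\mathbb R^K$ is causally embedded, in almost every choice of coordinates, by every regular network of rate $\lambda$ with enough neurons.

For the full logistic map, $N>1+2\log2/\Lambda$ suffices. In (3) this means $4$ neurons when $a=1$ and $\|\alpha B\|=\frac12$, and $278$ neurons when $a=\frac12$ and $\|\alpha B\|=0.99$. For the discontinuous Pomeau–Manneville maps, the same numbers make $H_2$ a continuous bijection. These figures use the operator norm, whereas the experiments in [1] normalize the spectral radius.

## 6 Continuous Observations as Inputs

We next obtain (1) under purely topological hypotheses. A continuous map is *light* if its fibres are totally disconnected. In this section $\dim$ is covering dimension. We use three classical facts about compact metric spaces [18]:

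* **(D1)** If $\dim S\le k$ and $c\in\mathbb R$, then the functions $f$ with $\dim f^{-1}(c)\le k-1$ are dense in $C(S)$. Dimension $-1$ means that the set is empty.
* **(D2)** If $T$ is light and $S$ is closed, then $\dim T^{-1}(S)\le\dim S$.
* **(D3)** If $\dim U=d$, then embeddings are residual in $C(U,\mathbb R^{2d+1})$.

The next lemma is a dynamical Pontrjagin–Schnirelmann statement, analogous to the one for mean dimension in [19]. Its general-position step adapts the small-boundary constructions of Kulesza [20] and Lindenstrauss [21].

**Lemma 5.** *Let $\dim U=d<\infty$. Let $T$ be light, with finite entropy and countably many periodic points. Then $U$ has a compatible metric for which*

$$\dim_H(\widehat U_T\times\widehat U_T)\le2d+\frac{2h_{\rm top}(T)}{\Lambda}.$$

**Proof.** Put $q=2d+1$. Let $\mathcal O_{n,\eta}$ be the set of $\Phi\in C(U,\mathbb R^q)$ for which the strings $(\Phi(T^jw))_{0\le j<n}$, $w\in U$, are covered by at most $e^{n(h_{\rm top}(T)+\eta)}\lambda^{-nd}$ open sup-norm balls of radius $\lambda^n$. By compactness, this set is open.

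We will show that $\bigcup_{n\ge n_1}\mathcal O_{n,\eta}$ is dense for every $n_1$ and $\eta>0$. By Baire's theorem and (D3), some embedding $\Phi$ then lies in all these unions. The metric $|\Phi(w)-\Phi(w')|$ has the required property, by the first paragraph of the proof of Theorem 2.

*Step 1: general position.* Fix $\varepsilon>0$. A *hit* of $w$ is a pair $(j,i)$ with $j\ge0$ and $\Phi_i(T^jw)\in\varepsilon\mathbb Z$. We claim that, for a residual set of $\Phi$, no point has more than $d$ hits.

Residually, no component of $\Phi$ takes a value in $\varepsilon\mathbb Z$ at a periodic point. For such $\Phi$, suppose that $w$ has distinct hits $(j_l,i_l)$ with values $c_l$, where $j_0\ge\dots\ge j_d$. Then $T^{j_0}w$ is non-periodic. So $w$ has a closed neighborhood $W$, from a fixed countable family, such that $W,TW,\dots,T^{j_0}W$ are pairwise disjoint.

For fixed $W$ and $(j_l,i_l,c_l)$, the set of $\Phi$ for which no point of $W$ has these hits is open. To see that it is dense, put $S_0'=T^{j_0}W$ and, successively,

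$$S_l=\{y\in S_l':\Phi_{i_l}(y)=c_l\},\qquad S_{l+1}'=T^{j_{l+1}}W\cap T^{-(j_l-j_{l+1})}S_l.$$

At stage $l$, (D2) gives $\dim S_l'\le d-l$. By (D1) and Tietze's theorem, we can perturb $\Phi_{i_l}$ on $T^{j_l}W$ so that $\dim S_l\le d-l-1$. Different stages involve different components or disjoint sets, so the perturbations extend to one small perturbation of $\Phi$. At the end $S_d$ is empty. There are only countably many choices of the data, so the claim follows.

*Step 2: counting names.* Fix $\Phi$ as in Step 1. By compactness, for each $m$ there is $\tau_m\in(0,\varepsilon/4)$ with the following property. Every $w$ has at most $d$ pairs $(j,i)$, $j<m$, for which $\Phi_i(T^jw)$ is within $\tau_m$ of $\varepsilon\mathbb Z$.

Call $(\lfloor\Phi_i(T^jw)/\varepsilon\rfloor)_{j<n,\,i\le q}$ the *name* of $w$. Choose $\delta$ so that $\delta$-close points have $\Phi$-values less than $\tau_m$ apart, and fix a minimal $(n,\delta)$-spanning set. The points shadowed by one of its members have the same name, except at a fixed set of at most $d(n/m+1)$ positions. Each of those positions has at most two possible values. Taking $m$ large, we get at most $e^{n(h_{\rm top}(T)+\eta/2)}$ names for all large $n$.

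*Step 3: flattening.* Let $Q:\mathbb R\to\mathbb R$ be continuous, equal to $\varepsilon\lfloor y/\varepsilon\rfloor$ outside the $\tau_n$-neighborhood of $\varepsilon\mathbb Z$, and linear on each component of that neighborhood. Applied componentwise, $Q\circ\Phi$ is within $2\varepsilon$ of $\Phi$.

Each of its strings equals $\varepsilon$ times a name, except at no more than $d$ positions, where the difference is at most $\varepsilon$. The strings are therefore covered by at most

$$e^{n(h_{\rm top}(T)+\eta/2)}\,(nq+1)^d\,(2\varepsilon\lambda^{-n}+2)^d$$

open balls of radius $\lambda^n$. So $Q\circ\Phi\in\mathcal O_{n,\eta}$ for large $n$. Since $\varepsilon$ was arbitrary, density follows. ■

**Theorem 3. (Topological Causal Embedding Theorem.)** *Let $g$ be regular with rate $\lambda$. Let $T$ be a light surjection, with countably many periodic points, of a compact metric space $U$ of covering dimension $d$. If (1) holds, then for a dense $G_\delta$ set of $\theta\in C(U,Z)$, the map $H_2^\theta$ is a topological conjugacy between $(\widehat U_T,\widehat T)$ and $(Y_T,G_T)$.*

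**Proof.** Give $U$ the metric of Lemma 5. Lipschitz maps into $\operatorname{int}Z$ are dense in $C(U,Z)$. By Theorem 1(ii), each of them has arbitrarily small perturbations that give a conjugacy. For each $k$, the set of $\theta$ for which $H_2^\theta$ separates all histories at distance at least $1/k$ is open, by compactness. The intersection of these sets is the set of $\theta$ that give a conjugacy. ■

## 7 Limits of Causal Embedding

Our first example shows that the threshold cannot be lowered by any positive amount. It uses the covering mechanism behind blenders [22].

**Theorem 4.** *For every $N\ge1$ and $\eta>0$, there are a regular $g$ with scalar input and state dimension $N$, a one-sided full shift $(U,T)$, and a bi-Lipschitz observation $\theta_0$ such that*

$$\dim_H(\widehat U_T\times\widehat U_T)<N+\eta,\qquad 2\dim U+\frac{2h_{\rm top}(T)}{\Lambda}<N+\eta,$$

*but $H_2^\theta$ is not injective for any $\theta$ uniformly close to $\theta_0$.*

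**Proof.** Let $m\ge2$ be an integer, and put $\rho=m^{-2}$ and $\lambda=\rho^{1/N}$. Let $P$ permute the standard basis $b_1,\dots,b_N$ cyclically. Put $g(z,x)=\lambda Px+zb_1$, with $Z=[-3,3]$ and $X$ the ball of radius $3/(1-\lambda)$. This system is regular with rate $\lambda$, and

$$h(z)_i=\lambda^{i-1}\sum_{l\ge0}\rho^lz_{-i-lN},\qquad 1\le i\le N. \tag{6}$$

The alphabet

$$\mathcal D=\{j/m:|j|\le2m\}\cup\{-j\rho:0\le j<m\}$$

has $5m$ elements, and $\mathcal D-\mathcal D\supset\rho\mathbb Z\cap[-2,2]$. Let $T$ be the shift on $U=\mathcal D^{\{0,1,\dots\}}$, with metric $\gamma^{\min\{j:\omega_j\ne\omega'_j\}}$. For small $\gamma>0$, the map $\theta_0(\omega)=\sum_j\gamma^j\omega_j$ is bi-Lipschitz and within $\rho/16$ of $\omega_0$.

If $\gamma^l\le\lambda^n$, then the first $n+l$ symbols of $u_{-n}$ determine a history up to $O(\lambda^n)$. Hence

$$\dim_H(\widehat U_T\times\widehat U_T)\le N\frac{\log5m}{\log m}+\frac{2\log5m}{\log(1/\gamma)}.$$

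The first term is $2h_{\rm top}(T)/\Lambda$, and $\dim U=0$. Both inequalities of the theorem follow by taking $m$ large and then $\gamma$ small.

Now let $|\theta(\omega)-\omega_0|\le\rho/8$ for all $\omega$. Starting from a common point, we build $u$ and $v$ backwards, prefixing one symbol to each at every step. Put

$$\delta_j=\theta(u_{-j})-\theta(v_{-j}),\qquad y_j=(y_{j-N}+\delta_j)/\rho,$$

with $y_j=0$ for $j\le0$. At the first step, prefix $0$ and $-\rho$. This makes $(u,v)$ a merging pair and gives $|y_1|\le5/4$. At step $j\ge2$ we have $|y_{j-N}|\le2$, so we can prefix symbols $c,c'$ with $|y_{j-N}+c-c'|\le\rho/2$. This gives $|y_j|\le3/4$.

For each $i$ we now have $\sum_{l=0}^L\rho^l\delta_{i+lN}=\rho^{L+1}y_{i+LN}\to0$. By (6), $h(\theta u)=h(\theta v)$. Therefore $H_2^\theta(\widehat Tu)=H_2^\theta(\widehat Tv)$. ■

Some dependence on entropy remains even if the observation is chosen by hand. By (R1) and compactness, every regular $g$ admits $\kappa\in(0,1)$ with $|g(z,x)-g(z,x')|\ge\kappa|x-x'|$.

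**Theorem 5.** *Let $g$ be regular, and let $T$ have a compact subsystem conjugate to the one-sided full shift on $k$ symbols. If $H_2^\theta$ is injective for some continuous $\theta$, then $N\log(1/\kappa)\ge\log k$.*

**Proof.** The merging pairs of the subsystem form a compact set. On it $h(\theta u)\ne h(\theta v)$, since otherwise $H_2^\theta(\widehat Tu)=H_2^\theta(\widehat Tv)$. So these two states are always at least some $\delta>0$ apart.

Choose $k^n$ histories of the subsystem with a common $Tu_{-1}$ and distinct $u_{-n}$. Any two of them arise from a merging pair by appending fewer than $n$ common entries. Their states are therefore at least $\kappa^n\delta$ apart. Since $X$ is bounded, $k^n=O(\kappa^{-nN})$. ■

For instance, let $T$ fix $0$ and have $2k+1$ full linear branches on each interval $[\frac1{k+1},\frac1k]$, fixing its endpoints. This map of $[0,1]$ is continuous and light, and has countably many periodic points. It contains full shifts on arbitrarily many symbols, so no regular system causally embeds it. Thus the entropy hypothesis cannot be dropped from Theorem 3.

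Finally, exceptional observations exist even above the threshold. Let $Tw=w^2$ on the unit circle, and let $g(z,x)=z+x/4$ on suitable balls in $\mathbb C^2=\mathbb R^4$. Theorem 2(a) gives $\dim_H(\widehat U_T\times\widehat U_T)\le3<N$. Put $\xi(w)=(w,w^2)$ and $\theta=\xi\circ T-\xi/4$.

The map $\theta$ is a smooth embedding. Its first component has nonzero derivative on the circle, and it agrees at distinct points $w,w'$ only if $w+w'=\frac14$. In that case $ww'=1$, so $w^2+w'^2=\frac1{16}-2\ne\frac14$, and the second components differ.

Nevertheless, the series for $h$ telescopes to $h(\theta u)=\xi(Tu_{-1})$. So $H_2^\theta$ collapses the solenoid $\widehat U_T$ onto a circle. In particular, SI-invertibility and the unique solution property alone do not embed every inverse limit, although the remark after [1, Definition 3] suggests that they do.

## 8 Conclusions

For regular driven systems, invertibility in the Causal Embedding Theorem can be replaced by a count of neurons. One fixed network gives a conjugacy for every continuous system below the threshold of Theorem 1, after an arbitrarily small change of the observation. The exceptional observations depend on the system.

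The threshold is optimal over the class of regular systems. It uses only the slowest rate of forgetting, so a particular network may need fewer neurons. We do not know whether lightness is needed in Theorem 3.

## References

[1] G. Manjunath and A. de Clercq, Supporting Information for: Universal set of Observables for the Koopman Operator through Causal Embedding. See arXiv:2105.10759.

[2] L. Grigoryeva, A. Hart and J.-P. Ortega, Learning strange attractors with reservoir systems, *Nonlinearity* 36 (2023).

[3] A. G. Hart, Generic and isometric embeddings in reservoir computers, arXiv:2508.21522.

[4] L. Grigoryeva, J. Louw and J.-P. Ortega, Forecasting causal dynamics with universal reservoirs, arXiv:2405.02536.

[5] Echo states, synchronization, and universality for continuous-time recurrent neural networks, arXiv:2612.30242.

[6] F. Takens, The reconstruction theorem for endomorphisms, *Bull. Braz. Math. Soc.* 33 (2002).

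[7] H. Kato, Takens-type reconstruction theorems of one-sided dynamical systems, *Nonlinearity* 36 (2023).

[8] M. Barge and J. Martin, The construction of global attractors, *Proc. Amer. Math. Soc.* 110 (1990).

[9] M. Viana and J. Yang, Continuity of Lyapunov exponents in the $C^0$ topology, *Israel J. Math.* 229 (2019), Appendix.

[10] B. Bárány, K. Simon and A. Śpiewak, Universal projection theorems with applications to multifractal analysis and the dimension of every ergodic measure on self-conformal sets simultaneously, arXiv:2412.03529.

[11] T. Sauer, J. A. Yorke and M. Casdagli, Embedology, *J. Stat. Phys.* 65 (1991).

[12] M. Tsujii, Fat solenoidal attractors, *Nonlinearity* 14 (2001).

[13] E. D. Sontag and F. R. Wirth, Remarks on universal nonsingular controls for discrete-time systems, *Systems Control Lett.* 33 (1998).

[14] V. Andrieu and L. Praly, On the existence of a Kazantzis–Kravaris/Luenberger observer, *SIAM J. Control Optim.* 45 (2006).

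[15] Y. Yomdin, Volume growth and entropy, *Israel J. Math.* 57 (1987).

[16] M. Gromov, Entropy, homology and semialgebraic geometry, *Astérisque* 145–146 (1987).

[17] M. Misiurewicz and W. Szlenk, Entropy of piecewise monotone mappings, *Studia Math.* 67 (1980).

[18] W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, 1941.

[19] E. Lindenstrauss and M. Tsukamoto, Double variational principle for mean dimension, *Geom. Funct. Anal.* 29 (2019).

[20] J. Kulesza, Zero-dimensional covers of finite dimensional dynamical systems, *Ergodic Theory Dynam. Systems* 15 (1995).

[21] E. Lindenstrauss, Lowering topological entropy, *J. Anal. Math.* 67 (1995).

[22] C. Bonatti and L. J. Díaz, Persistent nonhyperbolic transitive diffeomorphisms, *Ann. of Math.* 143 (1996).
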